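\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\uw}{\underline w}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Carleman weights, weighted observability and observable cones for the heat equation with bounded space-time potentials in $\R^n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a measurable set $E\subset\R^n$, we look for the smallest function $w$ such that, for small $t$, the norm of $e^{-w/t}u(t)$ is controlled by an observation of $u$ on $(0,T)\times E$, for the heat equation with any bounded potential $c(t,x)$. Let $W_E$ be the least positive viscosity supersolution, outside $\overline E$, of the degenerate elliptic equation that expresses the pseudoconvexity of $w(x)/t$. We prove that $w\ge W_E$ is necessary for a generic continuous real potential. We also prove that $w=(1+\eps)W_E+\eps$ is sufficient for all bounded lower order terms, once $E$ is enlarged by the distance $\eps(1+\sqrt{W_E})$. In this sense Carleman weights are necessary for parabolic observability. As an application, let $n\ge2$ and let $E$ be the complement of a circular cone of opening $\theta$. Observability from $E$ with a Gaussian weight holds for every bounded space-time potential if and only if $\theta$ is less than an explicit angle $\theta_*\approx43.1^\circ$. The same condition characterizes observability in some time for all bounded space-time perturbations of the harmonic oscillator.
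\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the equation
\begin{equation}\label{heat}
\partial_tu-\Delta u=b\cdot\nabla u+cu\quad\text{in }(0,T)\times\R^n,\qquad u(0,\cdot)\in L^2(\R^n),
\end{equation}
where $b(t,x)$ and $c(t,x)$ are real and bounded. For an arbitrary observation set, we describe how large a solution can be, at small times and at each point, compared with its observation.

\paragraph{Notation}
Solutions are real-valued. We write $d_E(x)=\operatorname{dist}(x,E)$, $\langle x\rangle=\sqrt{1+|x|^2}$ and $\|u\|_E=\|u\|_{L^2((0,T)\times E)}$. Open balls are denoted by $B_r(x)$, and $B_r=B_r(0)$. For a real symmetric matrix $X$, let $\lambda(X)$ be its largest eigenvalue and let $X[p]=Xp\cdot p$. A $C^2$ function $\psi$ \emph{touches $f$ from below} at $x$ if $\psi(x)=f(x)$ and $\psi\le f$ near $x$. Touching from above is defined likewise. A \emph{cone} is a set invariant under all positive dilations. A property holds for \emph{generic} elements of a complete metric space if it holds on a countable intersection of dense open sets.

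\subsection{Weighted observability and Carleman weights}

\paragraph{The weighted observability inequality}
{\it Fix $T$, $b$, $c$ and a measurable set $E$. A continuous function $w\ge0$ is called admissible if there are $C>0$ and $t_0\in(0,T]$ such that every solution of \eqref{heat} satisfies
\begin{equation}\label{adm}
\int_{\R^n}e^{-2w(x)/t}|u(t,x)|^2\dd x\le C\int_0^T\!\!\int_E|u(s,x)|^2\dd x\dd s\qquad\text{for }0<t<t_0.
\end{equation}}
We recall some background.
\begin{description}
\item[$(a_1)$] For $b=c=0$, G.~Wang, M.~Wang, C.~Zhang and Y.~Zhang \cite{WWZZ}, and independently Egidi and Veseli\'c \cite{EV}, proved that
\begin{equation}\label{obs}
\|u(T)\|_{L^2(\R^n)}^2\le C_{obs}(T)\,\|u\|_E^2
\end{equation}
holds exactly when $E$ is thick, that is, when $E$ fills a fixed proportion $\gamma$ of every cube of some fixed size. For bounded space-time potentials, see \cite{DWZ} (equidistributed balls) and \cite{WZ} (measurable sets).

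\item[$(a_2)$] For sets that are not thick, a weight on the left is unavoidable. It is shown in \cite{WWZZ} that the weights $\langle x\rangle^{-\nu}$ and $e^{-|x|}$ do not suffice when $E$ is a ball. Positive results on the half-line are in \cite{CMV}.

\item[$(a_3)$] In bounded domains, inequalities of type \eqref{adm} follow from the Carleman estimates of Fursikov and Imanuvilov \cite{FI}; see \cite{FZ}. The best constant $w$ has been studied mostly for $b=c=0$. Lower bounds in terms of the distance to $E$ are in \cite{Mi,BHT}, and sharp values in special geometries are in \cite{EZ}. Laurent and L\'eautaud \cite{LL} showed that the distance does not give an upper bound.
\end{description}

For a function $\psi$ of class $C^2$, put
\begin{equation}\label{H}
\HH[\psi]=M[\nabla\psi]+\big(|\nabla\psi|^2+\psi\big)\lambda(M),\qquad M=\nabla^2\psi+\tfrac12I.
\end{equation}
Where $\psi>0$, this is nondecreasing in $\nabla^2\psi$. A \emph{supersolution} in an open set is a lower semicontinuous function $w$ with values in $(0,\infty]$ such that $\HH[\psi](x)\le0$ whenever $\psi$ touches $w$ from below at $x$.

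\paragraph{Carleman weights}
{\it A Carleman weight for $E$ is a lower semicontinuous function $w:\R^n\to[0,\infty]$ that is a supersolution in $\R^n\setminus\overline E$.}
\begin{description}
\item[$(b_1)$] For smooth $w>0$, the inequality $\HH[w]<0$ is the pseudoconvexity condition for a Carleman estimate with the factor $e^{-w(x)/t}$. Up to the sign of the weight, its cubic part is the condition that R\"uland \cite{R} analysed for backward uniqueness in cones. Our weights may have concave corners.

\item[$(b_2)$] There is a least Carleman weight for $E$, which we denote by $W_E$ (Lemma~\ref{perron}). It vanishes on $\overline E$, satisfies $W_E\ge d_E^2/4$, and may take the value $+\infty$. For $E=\R^n\setminus B_R$ it equals $(R^2-|x|^2)_+/4$.
\end{description}

\subsection{Aim, motivation and main result}

\noindent{\bf Aim} We want to know which weights are admissible for all bounded potentials.

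\medskip
\noindent{\bf Motivation} Two questions are raised in \cite{WWZZ}. One is what can replace \eqref{obs} when $E$ is not thick. The other is how potentials affect the description of observable sets. We treat them together. For bounded space-time potentials the standard tool is a Carleman estimate, so we also ask whether this tool loses anything.

\medskip
\noindent{\bf Main Result} Let $\mathcal X$ be the closure of the real space $C_c((0,T]\times\R^n)$ in the supremum norm. For $\eps\in(0,1)$, let
\[
E_\eps=\Big\{x\in\R^n:\ d_E(x)<\eps\big(1+\sqrt{W_E(x)}\big)\Big\}.
\]

\begin{theorem}\label{main}
Let $n\ge1$ and $T>0$, and let $E\subset\R^n$ be nonempty and measurable.
\begin{description}
\item[(i)] For $b=0$ and generic $c\in\mathcal X$, every admissible function $w$ satisfies $w\ge W_E$.

\item[(ii)] Let $\eps\in(0,1)$ and $|b|+|c|\le L$. There are $a,C>0$, depending only on $n$, $\eps$ and $L$, such that every solution of \eqref{heat} satisfies
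\begin{align}
\int_{\R^n}e^{-2((1+\eps)W_E+\eps)/t}\,|u(t,x)|^2\dd x&\le C\|u\|_{E_\eps}^2\quad\text{for }0<t\le a\min\{T,1\},\label{suff1}\\
\int_{\R^n}e^{-C(1+W_E)(1+1/T)}\,|u(T,x)|^2\dd x&\le C\|u\|_{E_\eps}^2.\label{suff2}
\end{align}
\end{description}
\end{theorem}

We comment on the scope of the theorem and on its proof.
\begin{description}
\item[$(c_1)$] Part (i) concerns $E$, while part (ii) concerns $E_\eps$. Thus the criterion is sharp up to an enlargement of the set, like the geometric control condition for waves. If $W_E$ is bounded, then $E_\eps$ lies within distance $O(\eps)$ of $E$. In general $E_\eps$ decreases to $\overline E\cup\{W_E=\infty\}$ as $\eps\to0$. The constant in the exponent of \eqref{suff2} is not claimed to be sharp.

\item[$(c_2)$] The potentials in (i) can be arbitrarily small, but they are allowed to depend on time. The conclusion of (i) can fail for $c=0$; see Corollary~\ref{cost}.

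\item[$(c_3)$] For (i), we construct real solutions whose logarithm follows a prescribed subsolution. We add Gaussian beams with random coefficients and turn the error into a potential. Making a potential out of the error of glued approximate solutions is a classical idea in non-uniqueness \cite{Ho,Al,Me}. Potentials were used to limit observability in \cite{DZZ}, where the issue is the dependence on $\|c\|_\infty$, and for waves in \cite{LLZ}. For (ii), we combine a local Carleman estimate with the comparison method for viscosity solutions \cite{CIL}.
\end{description}

\subsection{Applications to cones and to thick sets}

The discussion of potentials in \cite{WWZZ} starts from cones and from the potentials $|x|^{2k}$, for which $k=1$ is the borderline case. Accordingly, we consider the Gaussian inequality
\begin{equation}\label{gauss}
\int_{\R^n}e^{-C|x|^2}|u(T,x)|^2\dd x\le C\|u\|_E^2
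\end{equation}
for \eqref{heat}, and the unweighted inequality \eqref{obs} for
\begin{equation}\label{osc}
\partial_tu-\Delta u+|x|^2u=cu\quad\text{in }(0,\infty)\times\R^n,\qquad u(0,\cdot)\in L^2(\R^n).
\end{equation}
For \eqref{osc} with $c=0$, a half-space is not observable \cite{DM}. The sufficient conditions in \cite{MP,DSV} only allow holes whose size near $x$ is sublinear in $|x|$. For conical holes we obtain the following. Put
\begin{equation}\label{angle}
\Psi(m)=\frac{1+m^2}{m^2}\Big(1+2m^2+\frac{1+m^2}{\sqrt{1+2m^2}}\Big),\qquad
\theta_*=2\int_0^\infty\frac{\dd m}{\Psi(m)}\approx43.1^\circ .
\end{equation}

\begin{theorem}\label{circ}
Let $n\ge2$ and $0<\theta\le\pi$. Let $\mathcal O_\theta=\{x:x_1>|x|\cos(\theta/2)\}$ and $E=\R^n\setminus\mathcal O_\theta$. The following are equivalent:
\begin{description}
\item[(i)] $\theta<\theta_*$.
\item[(ii)] For every $T>0$ and every bounded $c(t,x)$, there is $C$ such that \eqref{gauss} holds for all solutions of \eqref{heat} with $b=0$.
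\item[(iii)] For every bounded $c(t,x)$, there is $T>0$ such that \eqref{obs} holds for the equation \eqref{osc}.
\end{description}
If $\theta\ge\theta_*$, the inequalities in (ii), for each given $T$, and in (iii), for all $T$, fail for generic real $c$ in the Schwartz space $\mathcal S(\R^{1+n})$.
\end{theorem}

We make no claim about $c=0$ when $\theta\ge\theta_*$. Arbitrary cones are treated in Theorem~\ref{cones}.

Theorem~\ref{main} also has consequences for thick sets when $n\ge2$ (Corollary~\ref{cost}). First, arbitrarily small potentials can force $T\log C_{obs}(T)$ to be at least of order $\log^2\gamma$ along a sequence $T\to0$. This is the order of the upper bound proved in \cite{WWZZ} for the free equation. Second, such potentials can strictly increase the small-time exponent of $C_{obs}$.

\subsection{Plan of the paper}

Section 2 contains the proof of Theorem~\ref{main}. Section 3 treats general cones, the angle $\theta_*$, and the cost for thick sets.

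\section{Proof of Theorem \ref{main}}

Lemmas \ref{elem} and \ref{perron} construct $W_E$. Part (i) rests on Lemma~\ref{real}. Part (ii) rests on Lemmas \ref{carl}, \ref{comp} and \ref{maxp}.

We use the standard interior estimate \cite{LSU}. If $u$ solves the equation in \eqref{heat} in $Q=(t-r^2,t]\times B_r(x)$ and $r|b|+r^2|c|\le C_0$ there, then
\begin{equation}\label{int}
|u(t,x)|+r|\nabla u(t,x)|\le C(n,C_0)\,r^{-(n+2)/2}\|u\|_{L^2(Q)}.
\end{equation}
In particular, $t^{n/4}u$ is bounded for each solution of \eqref{heat}.

\begin{lemma}\label{elem}
Suppose that $\psi>0$ and $\HH[\psi]\le0$ at a point. Then, at this point:
\begin{description}
\item[(a)] $M[\nabla\psi]+\Xi\lambda(M)\le0$ for $0\le\Xi\le|\nabla\psi|^2+\psi$. The inequality is strict if $\HH[\psi]<0$ and $\nabla\psi\ne0$.
\item[(b)] $\HH[A\psi]\le0$ for $A\ge1$, and $\HH[(\sqrt\psi+\beta)^2]\le0$ for $\beta\ge0$.
\end{description}
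\end{lemma}

\begin{proof}
The expression in (a) is at most $\HH[\psi]$ if $\lambda(M)\ge0$, and at most $\lambda(M)|\nabla\psi|^2$ otherwise. This proves (a).

Since $A\nabla^2\psi+\frac12I\le AM$, we have
\[
\HH[A\psi]\le A^3\big(M[\nabla\psi]+(|\nabla\psi|^2+\psi/A)\lambda(M)\big)\le0 .
\]
Next put $v=2\sqrt\psi$ and $p=\nabla v$. Then $M=\frac12(I+p\otimes p+v\nabla^2v)$, and therefore
\begin{equation}\label{vform}
\HH[\psi]=\frac{v^2}8\max_{|\xi|^2=1+|p|^2}\Big\{v\big(\nabla^2v[p]+\nabla^2v[\xi]\big)+|\xi|^4+(p\cdot\xi)^2\Big\}.
\end{equation}
If the maximum is nonpositive, then $\nabla^2v[p]+\nabla^2v[\xi]<0$ for all these $\xi$. So it stays nonpositive when a positive constant is added to $v$.
\end{proof}

Here is a consequence. Let $w$ be a supersolution near $x$, and let $\psi(x)>0$ and $\HH[\psi](x)>0$. Then
\begin{equation}\label{ratio}
w/\psi\text{ has a local minimum at }x\quad\Longrightarrow\quad w(x)>\psi(x).
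\end{equation}
Otherwise $a\psi$ would touch $w$ from below for some $a\in(0,1]$, and (b) would give $\HH[\psi](x)\le0$.

Consider finitely many closed balls $D_i\subset\R^n\setminus\overline E$ and polynomials $\psi_i$. Let $\uw(x)$ be the maximum of $0$ and of the numbers $\psi_i(x)$ with $x\in D_i$. We write $\uw\in\mathcal P_E$ if, for each $i$,
\[
\HH[\psi_i]>0\ \text{ on }D_i\cap\{\psi_i>0\},\qquad \psi_i<\uw\ \text{ on }\partial D_i .
\]
By the second condition, $\uw$ is locally the maximum of finitely many polynomials. So it is Lipschitz, with compact support disjoint from $\overline E$. The class $\mathcal P_E$ is closed under finite maxima.

\begin{lemma}\label{perron}
\begin{description}
\item[(a)] The function $W_E=\sup\{\uw:\uw\in\mathcal P_E\}$ is the least Carleman weight for $E$, and $W_E\ge d_E^2/4$.
\item[(b)] For $K\ge1$ put
\[
v_K(x)=\inf_y\big\{\sqrt{W_E(y)}+K|x-y|\big\},\qquad F_K=\{x:v_K(x)=Kd_E(x)\}.
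\]
Then $v_K$ is $K$-Lipschitz, $d_E/2\le v_K\le\min\{\sqrt{W_E},Kd_E\}$, and $(v_K+\beta)^2$ is a supersolution outside $F_K$ for every $\beta\ge0$.
\end{description}
\end{lemma}

\begin{proof}
(a) This is Perron's method. The function $W_E$ is lower semicontinuous and vanishes on $\overline E$. For $0<a<1/4$ and $0<\rho<d_E(x_0)$, the function $a(\rho^2-|x-x_0|^2)_+$ is in $\mathcal P_E$. Hence $W_E\ge d_E^2/4$.

Suppose that $\psi$ touches $W_E$ from below at $x_0\notin\overline E$ and that $\HH[\psi](x_0)>0$. Take its Taylor polynomial of degree two, subtract a small multiple of $|x-x_0|^2$, and add a much smaller positive constant. We obtain a polynomial $\psi_0$ and a small closed ball $D_0$ around $x_0$ such that $\HH[\psi_0]>0$ on $D_0$, $\psi_0<W_E$ on $\partial D_0$, and $\psi_0(x_0)>W_E(x_0)$. By compactness, $\psi_0<\uw$ on $\partial D_0$ for some $\uw\in\mathcal P_E$. Adding $(D_0,\psi_0)$ to the family that defines $\uw$ contradicts the definition of $W_E(x_0)$. So $W_E$ is a Carleman weight.

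Any Carleman weight $w$ has a positive lower bound on the support of $\uw\in\mathcal P_E$. Hence $w/\uw$ attains its minimum on $\{\uw>0\}$, if this set is nonempty. At a minimum point, some $\psi_i$ touches $\uw$ from below, and \eqref{ratio} gives $w\ge\uw$. Thus $w\ge W_E$.

(b) The Lipschitz property and the bounds follow from the definition and (a). For $x\notin F_K$ the infimum is attained at some $y\notin\overline E$. Let $\psi$ touch $(v_K+\beta)^2$ from below at $x$. Then
\[
\big(\sqrt{\psi(\cdot+x-y)}-\beta-K|x-y|\big)^2
\]
touches $W_E$ from below at $y$. Lemma~\ref{elem}(b) gives $\HH[\psi](x)\le0$.
\end{proof}

By (a), $W_E$ decreases when $E$ increases, and it inherits the Euclidean symmetries of $E$. Moreover $W_{rE}(rx)=r^2W_E(x)$ for $r>0$.

The next lemma realizes each member of $\mathcal P_E$ by a real function. Write $P_N=\partial_s-N^{-1}\Delta$.

\begin{lemma}\label{real}
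Let $\uw\in\mathcal P_E$, $x_*\in\R^n$, $0<\delta<\uw(x_*)$ and $0<s_0<1$. For all large $N$ there are real smooth functions $U_N$ and $c_N$, supported in a fixed compact subset of $(0,\infty)\times(\R^n\setminus\overline E)$, such that:
\begin{description}
\item[(a)] $|P_NU_N-c_NU_N|\le e^{\delta N}$ for $s\ge s_0$;
\item[(b)] $c_N$ and each of its derivatives tend uniformly to zero, exponentially fast in $N$;
\item[(c)] $\|U_N(1,\cdot)\|_{L^2(B_{1/N}(x_*))}\ge N^{-C}e^{N\uw(x_*)}$, with $C$ independent of $N$.
\end{description}
\end{lemma}

\begin{proof}
Put $z=(s,x)$, $\Phi(z)=\uw(x)/s$ and $\mathcal K=\{s\ge s_0/2,\ \Phi\ge\delta/4\}$. The set $\mathcal K$ is compact, and $\Phi$ is Lipschitz near it. So $e^{N\Phi}$ changes by a bounded factor over distances $O(1/N)$. We write $f\prec g$ if $f$ and each of its derivatives are bounded by $CN^Cg$. Here $C$ may depend on the order of the derivative, but not on $N$ or on the random coefficients introduced below.

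\medskip
{\it Step 1. Gaussian beams below $\Phi$.}
Let $z_0\in\mathcal K$. Choose a piece $(D_i,\psi_i)$ that realizes $\uw$ there, and put $\phi=\psi_i(x)/s$. At $z_0$, let $p=\nabla\phi$ and $X=\nabla^2\phi$. Let $\xi$ be an eigenvector for $\lambda(X)$ with $|\xi|^2=|p|^2-\phi_s$, which is positive. A direct computation gives
\[
\mathcal F:=\phi_{ss}-4p\cdot\nabla\phi_s+4X[p]+4X[\xi]=4s^{-3}\HH[\psi_i]>0 .
\]
By compactness, $\mathcal F$, $|\xi|$ and the distance to $\partial D_i$ have positive lower bounds independent of $z_0$.

Let $\zeta=p+i\xi$ and $\Gamma=X-\alpha I+i\Gamma'$. Here $\alpha>0$ is small, and $\Gamma'$ is a real symmetric matrix, bounded uniformly in $z_0$, with $2\Gamma'\xi=2Xp-\nabla\phi_s$. For small $(\tau,y)=z-z_0$, define
\begin{gather*}
q=(I-2\tau\Gamma)^{-1}(y+2\tau\zeta),\qquad
S=\Phi(z_0)+\zeta\cdot y+\tau\,\zeta\cdot\zeta+\tfrac12(y+2\tau\zeta)\cdot\Gamma q,\\
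G=\det(I-2\tau\Gamma)^{-1/2}e^{NS},
\end{gather*}
where the dot product is bilinear. We have $\nabla S=\zeta+\Gamma q$, $S_\tau=\nabla S\cdot\nabla S$ and $\Delta S=\partial_\tau\log\det(I-2\tau\Gamma)^{-1/2}$. Hence $P_NG=0$. Since $qG=N^{-1}\nabla_\zeta G$, also $P_N(qG)=0$.

The functions $\phi$ and $\operatorname{Re}S$ agree to first order at $z_0$. In the variables $\tau$ and $Y=y+2\tau p$, their quadratic parts are respectively
\begin{gather*}
\tfrac12X[Y]+\tau(\nabla\phi_s-2Xp)\cdot Y+\tfrac12\tau^2\big(\phi_{ss}-4p\cdot\nabla\phi_s+4X[p]\big),\\
\tfrac12(X-\alpha I)[Y]-2\tau\,\Gamma'\xi\cdot Y-2\tau^2(X-\alpha I)[\xi].
\end{gather*}
The difference is $\frac\alpha2|Y|^2+\frac12(\mathcal F-4\alpha|\xi|^2)\tau^2$, which is positive definite for small $\alpha$. Since $\phi\le\Phi$ near $z_0$, there are $\rho,\gamma_0>0$, independent of $z_0$, such that
\begin{equation}\label{below}
\operatorname{Re}S\le\Phi-\gamma_0|z-z_0|^2\qquad\text{for }|z-z_0|\le\rho .
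\end{equation}

\medskip
{\it Step 2. A random sum.}
Divide $\R^{1+n}$ into closed cubes of side $1/N$, with a vertex at $(1,x_*)$. Keep the $O(N^{n+1})$ cubes $Q$ contained in $\mathcal K$. Let $G_Q$ and $q_Q$ be given by Step 1 at the centre $z_Q$. Fix $\chi\in C_c^\infty(\{|z|<\rho\})$ equal to $1$ near $0$. Let $(\alpha_Q,\beta_Q)$ be independent and uniformly distributed in the unit ball of $\mathbb C^{1+n}$, and set
\[
V_0=\operatorname{Re}\sum_Q\chi(z-z_Q)\,(\alpha_Q+\beta_Q\cdot q_Q)\,G_Q .
\]
By \eqref{below}, there is $\gamma>0$ such that
\[
V_0\prec e^{N\Phi},\qquad f_0:=P_NV_0\prec e^{N(\Phi-\gamma)} .
\]

Consider the vector $J_Q(z)=e^{-N\Phi(z_Q)}(V_0,\nabla_xV_0)(z)\in\R^{1+n}$. For $z\in Q$, the contribution of $Q$ to it is the real part of a complex linear function of $(\alpha_Q,\beta_Q)$. This linear map has norm $O(N)$. Its determinant is
\[
\big(e^{-N\Phi(z_Q)}G_Q\big)^{n+1}\det(I-2\tau\Gamma)^{-1},
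\]
whose modulus is bounded below. So this contribution has a probability density bounded by $CN^{n+1}$. By independence, so does $J_Q(z)$.

Each $J_Q$ has Lipschitz constant at most $N^{C_1}$ on $Q$. Given $k\ge1$, choose on each $\partial Q$ an $N^{-k-C_1}$-net with $O(N^{n(k+C_1)})$ points. The probability that $|J_Q|\le2N^{-k}$ at some point of some net is at most
\[
CN^{n+1}\cdot N^{n(k+C_1)}\cdot N^{n+1}N^{-k(n+1)}=CN^{2n+2+nC_1-k}.
\]
This is less than $1$ if $k$ is large. Fix coefficients for which the event does not occur. After increasing $k$, we have, in every cube $Q$,
\begin{equation}\label{nondeg}
|V_0|+|\nabla V_0|\ge N^{-k}e^{N\Phi}\qquad\text{within distance }N^{-k}\text{ of }\partial Q .
\end{equation}

\medskip
{\it Step 3. Turning the error into a potential.}
Let $\chi_Q$ equal $1$ on $Q$ and be supported in the doubled cube. Let $\kappa_Q$ be supported in the interior of $Q$ and equal $1$ at the points of $Q$ whose distance to $\partial Q$ is at least $N^{-k}/2$. We may take $\chi_Q,\kappa_Q\prec1$. The functions
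\[
h_Q(s)=\int_{-\infty}^se^{(s-s')\Delta/N}(\chi_Qf_0)(s')\dd s'
\]
satisfy $P_Nh_Q=f_0$ and $h_Q\prec e^{N(\Phi-\gamma)}$ on $Q$.

Put $V_1=V_0-\sum_Q\kappa_Qh_Q$ and $f_1=P_NV_1$. Then $f_1\prec e^{N(\Phi-\gamma)}$, and in each cube $f_1$ is supported within distance $N^{-k}/2$ of the boundary. Moreover \eqref{nondeg} holds for $V_1$ up to a factor $2$. Therefore
\[
g=\frac{f_1}{2V_1^2+2N^{-1}|\nabla V_1|^2},
\]
taken to be zero off the support of $f_1$, is smooth in the interior of the union of the cubes, and $g\prec e^{-N(\Phi+\gamma)}$.

Set $V_2=V_1+gV_1^2$. Using $f_1-2N^{-1}g|\nabla V_1|^2=2gV_1^2$, we find
\[
P_NV_2=V_1\Big(V_1(2g+P_Ng)+2gf_1-4N^{-1}\nabla g\cdot\nabla V_1\Big)=\tilde c\,V_2,
\]
where $\tilde c$ is the large bracket divided by $1+gV_1$. Thus $\tilde c\prec e^{-\gamma N}$.

\medskip
{\it Step 4. Conclusion.}
Fix a smooth $\chi_1$, supported in the interior of $\mathcal K$ and equal to $1$ near $\{s\ge s_0,\ \Phi\ge\delta/2\}$. Put $U_N=\chi_1V_2$ and $c_N=\chi_1\tilde c$. Then (b) holds. For $s\ge s_0$, the function $P_NU_N-c_NU_N\prec e^{N\Phi}$ is supported where $\Phi\le\delta/2$, which gives (a).

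Finally, \eqref{nondeg} holds for $U_N$ at $(1,x_*)$, up to a factor $4$. Since $U_N\prec e^{N\Phi}$, Taylor's formula shows that $|U_N(1,\cdot)|\ge N^{-C}e^{N\uw(x_*)}$ on a ball of radius $N^{-C}$ inside $B_{1/N}(x_*)$. This gives (c).
\end{proof}

We turn to upper bounds. A \emph{profile} on a bounded open interval $J$ is a positive $C^2$ function $\sigma$ that tends to zero at both ends of $J$. The next lemma is a local Carleman estimate in pointwise form. The multiplier $\mu$ in its proof is used as in \cite{LS}. The potential $V$ is needed only in Section 3.

\begin{lemma}\label{carl}
Let $\psi$ and $V$ be polynomials of degree at most two, let $\psi(x_0)>0$, and let $\mathcal I\subset\R^2$ be compact. For $(\kappa,\nu)\in\R^2$ put
\begin{align*}
\Xi&=|\nabla\psi|^2+\kappa\psi-\nu V,\\
R(\mu)&=2\kappa^2\psi+4\kappa|\nabla\psi|^2+4\nabla^2\psi[\nabla\psi]-2\nu\nabla V\cdot\nabla\psi+4\mu\Xi .
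\end{align*}
Assume that, at $x_0$, we have $R(\lambda(\nabla^2\psi))<0$ for all $(\kappa,\nu)\in\mathcal I$ with $\Xi\ge0$. Then for all small $\rho,\gamma>0$ there is $\eta>0$ with the following property.

Let $\sigma$ be a profile on $J$ and let $\omega$ be a constant. Let $u$ solve
\[
\partial_tu-\Delta u+\omega Vu=b\cdot\nabla u+cu\quad\text{in }J\times B_{4\rho}(x_0),
\]
with $\sigma^ku$ bounded for some $k$. Suppose that
\begin{equation}\label{small}
|J|+\sigma+|\sigma\sigma''|+\operatorname{dist}\big((\sigma',\omega\sigma^2),\mathcal I\big)+\sigma|b|^2+\sigma^3c^2\le\eta .
\end{equation}
If $|u|\le e^{(\psi-3\gamma)/\sigma}$ for $\rho\le|x-x_0|<4\rho$, then $|u|\le e^{(\psi-\gamma)/\sigma}$ for $|x-x_0|\le\rho$.
\end{lemma}

\begin{proof}
For each $(\kappa,\nu)\in\mathcal I$ there is $\mu>\lambda(\nabla^2\psi)$ with $R(\mu)<0$ at $x_0$. Indeed, we take $\mu$ close to $\lambda(\nabla^2\psi)$ if $\Xi\ge0$, and $\mu$ large otherwise.

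From now on, evaluate $\Xi$ and $R$ with $\psi-2\gamma$ in place of $\psi$, and at $(\kappa,\nu)=(\sigma',\omega\sigma^2)$. By compactness, for small $\rho,\gamma,\eta$ there is a measurable function $\mu(t)$, with values in a fixed finite set, such that
\[
\mu I-\nabla^2\psi\ge c_0I,\qquad R(\mu)\le-c_0\qquad\text{on }J\times B_{4\rho}(x_0),
\]
where $c_0>0$ is fixed.

Let $\phi=(\psi-2\gamma)/\sigma$. Then $e^{-\phi}(\partial_t-\Delta+\omega V)e^\phi=\mathsf S+\mathsf A$, where
\[
\mathsf S=-\Delta-\sigma^{-2}\Xi,\qquad \mathsf A=\partial_t-2\nabla\phi\cdot\nabla-\Delta\phi .
\]
For $y$ compactly supported in $J\times B_{4\rho}(x_0)$, integration by parts gives
\[
2\langle\mathsf Sy,\mathsf Ay\rangle+4\Big\langle\mathsf Sy,\frac\mu\sigma y\Big\rangle
=\iint\frac4\sigma(\mu I-\nabla^2\psi)[\nabla y]-\frac{R(\mu)-\sigma\sigma''(\psi-2\gamma)}{\sigma^3}\,y^2 .
\]
The left side is at most $\|(\mathsf S+\mathsf A)y\|^2+4\|\mu y/\sigma\|^2$. For small $\eta$ it follows that
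\begin{equation}\label{carleman}
\iint\big(\sigma^{-1}|\nabla y|^2+\sigma^{-3}y^2\big)\le C\|(\mathsf S+\mathsf A)y\|^2 .
\end{equation}

Estimate \eqref{int} applies to $u$ with $r=\sigma(t)$. On such a cylinder, $\log\sigma$, $1/\sigma$ and $\psi/\sigma$ vary by bounded amounts.

Take $y=e^{-\phi}\chi u$, where $\chi\in C_c^\infty(B_{3\rho}(x_0))$ equals $1$ on $B_{2\rho}(x_0)$. Since $e^{-\phi}$ vanishes to infinite order in $\sigma$, a cutoff in time shows that \eqref{carleman} holds for $y$. We have
\[
(\mathsf S+\mathsf A)y=b\cdot(\nabla y+y\nabla\phi)+cy+f,
\]
where $f$ contains the derivatives of $\chi$. By the hypothesis on $u$ and \eqref{int}, $|f|\le C\sigma^{-1}e^{-\gamma/\sigma}$. The other terms are absorbed by \eqref{small}. Hence $\|e^{-\phi}u\|_{L^2(J\times B_{2\rho}(x_0))}\le C$. By \eqref{int}, for $|x-x_0|\le\rho$ and small $\eta$,
\[
|u|\le C\sigma^{-(n+2)/2}e^{\phi}\le e^{(\psi-\gamma)/\sigma}. \qedhere
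\]
\end{proof}

Since $W_E$ need not be smooth, Lemma~\ref{carl} cannot be applied to it directly. The following lemma supplies a smooth weight.

\begin{lemma}\label{comp}
Let $w$ be a Lipschitz supersolution in a ball $B$ centred at $x_0$, and let $A>1$. Let $f$ be upper semicontinuous in $B$, with $0\le f\le Aw$ and $f(x_0)=Aw(x_0)$. Then there are $x\in B$ and a polynomial $\psi$ of degree at most two such that
\[
\psi(x)=f(x)>0,\qquad \nabla\psi(x)\ne0,\qquad \HH[\psi](x)<0,
\]
and $\psi>f$ in a punctured neighbourhood of $x$. If $w$ is homogeneous of degree two, we can also arrange that $x\cdot\nabla\psi(x)>0$.
\end{lemma}

\begin{proof}
{\it Step 1. A test function with $\HH<0$.}
Suppose that $\HH[\psi](x)\ge0$ whenever $\psi$ touches $f$ from above at a point $x$ with $f(x)>0$. In the homogeneous case, suppose this only when $x\cdot\nabla\psi(x)>0$.

Let $\tilde w=Aw$, with Lipschitz constant $\ell$, and let $0<8\eta\le A-1$. Let $(x,y)$ maximize
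\[
f(x)-\tilde w(y)-\frac{|x-y|^2}{2\alpha}-\eta|x-x_0|^2
\]
over $\overline{B'}\times\overline{B'}$, where $B'$ is a smaller concentric ball. The maximum is nonnegative. Hence $\tilde w(y)\le f(x)\le\tilde w(x)$ and
\[
\frac{|x-y|^2}{2\alpha}+\eta|x-x_0|^2\le\ell|x-y| .
\]
Put $p=(x-y)/\alpha$ and $e=2\eta(x-x_0)$. Then $|p|\le2\ell$ and $|e|^2\le2\ell^2\eta\alpha$, and $x,y\to x_0$ as $\alpha\to0$.

By the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}, there are matrices with $-3\alpha^{-1}I\le X\le Y\le3\alpha^{-1}I$ such that $(p+e,X+2\eta I)$ is in the closed superjet of $f$ at $x$, and $(p,Y)$ is in the closed subjet of $\tilde w$ at $y$. In the homogeneous case $y\cdot p=2\tilde w(y)$, so $x\cdot(p+e)>0$ for small $\alpha$.

Let $\Lambda=\lambda(Y)$ and $\Pi=\Lambda I-Y\ge0$. The inequalities for $w$ and for $f$ give, respectively,
\begin{align*}
\Pi[p]&\ge\big(\Lambda+\tfrac A2\big)\big(2|p|^2+A\tilde w(y)\big),\\
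\Pi[p+e]&\le\big(\Lambda+\tfrac12+2\eta\big)\big(2|p+e|^2+f(x)\big).
\end{align*}
The second forces $\Lambda+\frac12+2\eta\ge0$, and so $\Lambda+\frac A2\ge\frac{A-1}4$. Also $\Pi[e]\le6|e|^2/\alpha\le12\ell^2\eta$. The triangle inequality for $\sqrt{\Pi[\cdot]}$ yields
\[
\sqrt{2|p|^2+A\tilde w(y)}\le\sqrt{2|p+e|^2+f(x)}+\sqrt{48\ell^2\eta/(A-1)} .
\]
Let $\alpha\to0$ and then $\eta\to0$. Since $p$ is bounded and $A\tilde w(x_0)>\tilde w(x_0)$, this is a contradiction.

\medskip
{\it Step 2. A nonzero gradient.}
We now have a function $\psi$ that touches $f$ from above at some $x$, with $f(x)>0$ and $\HH[\psi](x)<0$. Suppose that $\nabla\psi(x)=0$. Then $\lambda(M)<0$, so $f(y)\le f(x)-a|y-x|^2$ near $x$ for some $a>1/4$.

Fix $a'\in(1/4,a)$ and take $h\ne x$ close to $x$. The function $f(y)+a'|y-h|^2$ has a local maximum at a point $x'$ near $x$. Its value there exceeds $f(x)\ge f(h)$, so $x'\ne h$ and $f(x')>0$. The corresponding test function $\mathrm{const}-a'|y-h|^2$ has nonzero gradient at $x'$, and its matrix $M$ is negative definite. We use it in place of $\psi$.

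Finally, replace the test function by its Taylor polynomial of degree two plus a small multiple of the squared distance to the touching point.
\end{proof}

These two lemmas give a weighted maximum principle.

\begin{lemma}\label{maxp}
Given $K,K_1\ge1$, $\beta>0$, $A>1$ and $L\ge0$, there is $\eta\in(0,1)$, independent of $E$, with the following property. Let
\[
w=(v_K+\beta)^2,\qquad Z=\big\{x:4K\operatorname{dist}(x,F_K)\le\sqrt{w(x)}\big\}.
\]
Let $T\le\eta$, and let $\sigma$ be a profile on $(0,T)$ with $-K_1\le\sigma'\le1$ and $|\sigma\sigma''|\le\eta$. If $u$ solves \eqref{heat} with $|b|+|c|\le L$, then
\[
\sup_{(0,T)\times\R^n}|u|e^{-Aw/\sigma}\le2\sup_{(0,T)\times Z}|u|e^{-Aw/\sigma}.
\]
\end{lemma}

\begin{proof}
The left side is finite because $w\ge\beta^2$ and $\sigma\le t$. Suppose that the assertion fails for $\eta=1/j$, for every $j\ge2$. For each $j$, normalize the left side to be $1$. Choose $(t_j,x_j)$ where $|u|e^{-Aw/\sigma}>1/2$. Then $x_j\notin Z$.

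Let $r_j=\sqrt{w(x_j)}\ge\beta$. For $y\in B=B_{1/(4K)}$, define
\[
u_j(t,y)=u(r_j^2t,x_j+r_jy),\qquad \sigma_j(t)=r_j^{-2}\sigma(r_j^2t),\qquad w_j(y)=r_j^{-2}w(x_j+r_jy).
\]
The $w_j$ are supersolutions in $B$, with $w_j(0)=1$ and $\sqrt{w_j}$ $K$-Lipschitz. A subsequence converges uniformly to a Lipschitz supersolution $w_\infty$. For $u_j$ and $\sigma_j$, with $\omega=0$ and $\mathcal I=[-K_1,1]\times\{0\}$, the left side of \eqref{small} tends to zero. Put
\begin{equation}\label{limit}
f_j(y)=\sup_t\,\sigma_j(t)\log^+|u_j(t,y)|,\qquad f(y)=\limsup_{j\to\infty,\ y'\to y}f_j(y').
\end{equation}
Then $f$ is upper semicontinuous, $0\le f\le Aw_\infty$, and $f(0)=A=Aw_\infty(0)$.

Take $x$ and $\psi$ from Lemma~\ref{comp}. For $\nu=0$ we have the identity
\[
R(\lambda(\nabla^2\psi))=4\big(M[\nabla\psi]+\Xi\lambda(M)\big)-2(1-\kappa)\big(|\nabla\psi|^2+\Xi\big).
\]
By Lemma~\ref{elem}(a), this is negative at $x$ when $\kappa\le1$ and $\Xi\ge0$. So Lemma~\ref{carl} applies at $x$.

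Choose $\rho$ small, and then $\gamma$ so small that $f\le\psi-4\gamma$ for $\rho\le|y-x|\le4\rho$. For large $j$ we have $f_j\le\psi-3\gamma$ there. Lemma~\ref{carl} gives $f_j\le\psi-\gamma$ in $B_\rho(x)$. This contradicts $f(x)=\psi(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(i) Let $B$ be an open ball, let $0<a<\sup_BW_E$, and let $m>1/T$. Let $\mathcal X_{B,a,m}$ be the set of $c\in\mathcal X$ for which all solutions satisfy
\begin{equation}\label{Xm}
\|u(t)\|_{L^2(B)}\le m\,e^{a/t}\|u\|_E\qquad\text{for }0<t<1/m .
\end{equation}
This set is closed. Suppose that $w$ is admissible for $c$ and that $w<W_E$ at some point. Then $c$ belongs to one of these sets, with $a$, $m$ and the centre and radius of $B$ rational. So it suffices to show that each of them has empty interior.

Let $c_0\in C_c((0,T]\times\R^n)$. Choose $x_*\in B$, $\uw\in\mathcal P_E$ and small $s_0,\delta>0$ such that $\uw(x_*)>a/(1-s_0)+2\delta$. With the functions of Lemma~\ref{real}, set
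\[
U(t,x)=U_N(s_0+Nt,x),\qquad c'(t,x)=N\min\{1,t/h\}\,c_N(s_0+Nt,x).
\]
Then $c'\to0$ in $\mathcal X$ as $N\to\infty$. The function $U$ vanishes for $x\in E$ and for $t\ge C/N$. In particular, $c_0U=0$ for large $N$. If $h=h(N)>0$ is small enough, then
\[
\|(\partial_t-\Delta-c_0-c')U\|_{L^1(0,T;L^2)}\le Ce^{\delta N}.
\]
The solution $u$ with potential $c_0+c'$ and $u(0)=U(0)$ therefore satisfies $\sup_t\|u(t)-U(t)\|_{L^2}\le Ce^{\delta N}$. Thus $\|u\|_E\le Ce^{\delta N}$. On the other hand, at $t=(1-s_0)/N$,
\[
\|u(t)\|_{L^2(B)}\ge N^{-C}e^{N\uw(x_*)}-Ce^{\delta N}.
\]
So \eqref{Xm} fails for large $N$. Since such $c_0$ are dense in $\mathcal X$, part (i) follows.

\medskip
(ii) Take $K=4/\eps$ and $A=1+\eps/2$. Choose $\beta=\beta(\eps)\in(0,1)$ so small that $w=(v_K+\beta)^2$ satisfies $Aw\le(1+\eps)W_E+\eps$. By \cite{Ar}, the fundamental solution of \eqref{heat} is bounded by
\[
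C_0(t-s)^{-n/2}e^{-|x-y|^2/(C_0(t-s))}\qquad\text{for }0<t-s\le1,
\]
with $C_0=C_0(n,L)\ge1$. Put $K_1=4AK^2C_0$ and take $\eta$ from Lemma~\ref{maxp}. We may assume $T\le\eta$. Otherwise we use the interval $(0,\eta)$ for \eqref{suff1} and the interval $(T-\eta,T)$ for \eqref{suff2}.

We first construct a profile. Let $\kappa:\R\to[-K_1,1]$ be smooth, equal to $1$ for $s\le0$ and to $-K_1$ for large $s$, with $|\kappa'|\le\eta$. Set
\[
\sigma=\sigma_0\exp\int_0^s\kappa,\qquad t=\int_{-\infty}^s\sigma,
\]
and choose $\sigma_0$ so that $t$ ranges over $(0,T)$. As a function of $t$, $\sigma$ satisfies $\sigma'=\kappa$ and $\sigma\sigma''=\mathrm d\kappa/\mathrm ds$. For some $a>0$ independent of $T$, we have $\sigma=t$ for $t\le aT$ and $\sigma=K_1(T-t)$ for $t\ge(1-a)T$.

The function $Kd_E-v_K$ is $2K$-Lipschitz and vanishes on $F_K$. So for $x\in Z$ we have $Kd_E(x)\le\frac32v_K(x)+\frac12$. If $|x'-x|\le1/K$, then $Kd_E(x')\le\frac32v_K(x')+3$, and hence $x'\in E_\eps$. By \eqref{int},
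\[
|u(t,x)|\le Ct^{-(n+2)/4}\|u\|_{E_\eps}\qquad\text{for }x\in Z .
\]
Since $Aw/\sigma\ge\beta^2/t$, Lemma~\ref{maxp} gives
\begin{equation}\label{point}
|u(t,x)|\le Ce^{Aw(x)/\sigma(t)}\|u\|_{E_\eps}\qquad\text{on }(0,T)\times\R^n .
\end{equation}
Now propagate this bound from $t=(1-a)T$ to $t=T$ with the fundamental solution. Using $w(y)\le2w(x)+2K^2|x-y|^2$ and the choice of $K_1$, we obtain
\begin{equation}\label{pointT}
|u(T,x)|\le Ce^{Cw(x)/T}\|u\|_{E_\eps}.
\end{equation}

For each $x_0$, the function $\langle x-x_0\rangle^{-n}u$ solves an equation of the form \eqref{heat}, with a bound on the coefficients depending only on $n$ and $L$. Apply \eqref{point} and \eqref{pointT} to it at $x=x_0$. Divide by the exponential factors, square, and integrate in $x_0$. This gives \eqref{suff1} and \eqref{suff2}.
\end{proof}

\section{Observable cones and the cost for thick sets}

\subsection{General cones}

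If $E$ is a cone, then $W_E$ is homogeneous of degree two. Put $E^\eps=\{x:d_E(x)<\eps\langle x\rangle\}$.

\begin{theorem}\label{cones}
Let $E\subset\R^n$ be a nonempty measurable cone.
\begin{description}
\item[(i)] Suppose that $W_E$ is bounded on the unit sphere, and let $\eps>0$. Then \eqref{gauss} holds with $E^\eps$ in place of $E$, for every $T>0$, uniformly for $|b|+|c|\le L$. Moreover, there is $T>0$ such that \eqref{osc} is observable from $E^\eps$ in time $T$ for every bounded $c$.
\item[(ii)] Suppose that $W_E$ is unbounded on the unit sphere. For each $T>0$, $b=0$ and generic real $c\in\mathcal S(\R^{1+n})$, inequality \eqref{gauss} fails for every $C$. For generic real $c\in\mathcal S(\R^{1+n})$, equation \eqref{osc} is not observable from $E$ in any time.
\end{description}
\end{theorem}

We use the classical changes of variables
\begin{equation}\label{lens}
u(t,x)=e^{\pm(nt+|x|^2/2)}\,v\Big(\pm\frac{e^{\pm4t}-1}4,\ e^{\pm2t}x\Big).
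\end{equation}
For either sign, $u$ solves \eqref{osc} if and only if $v$ solves the heat equation with potential $e^{\mp4t}c$.

\begin{lemma}\label{osclem}
Let $E$ be a nonempty cone with $W_E\le C_1|x|^2$, where $C_1>0$. Let $G$ be a measurable set such that $rG\subset G$ for $0<r\le1$, and $G\supset E^\eps\setminus B_1$ for some $\eps>0$. Suppose that \eqref{gauss} holds with $G$ in place of $E$, for every $T$, uniformly over each bounded set of potentials. Then there is $T>0$ such that \eqref{osc} is observable from $G$ in time $T$ for every bounded $c$.
\end{lemma}

\begin{proof}
Choose $K\ge1$ with $\sqrt{C_1}/K\le\eps/4$, and let $w=v_K^2$. This function is homogeneous of degree two, $w\le C_1|x|^2$, and $F_K\subset\{d_E\le\eps|x|/4\}$. Let
\[
\Theta=8C_1,\qquad \sigma(t)=\Theta\sin\frac{\pi(t-1)}j\quad\text{on }J=(1,1+j),
\]
and let $Z=\{d_E\le\eps|x|/2\}\cup B_{j(1+\|c\|_\infty)}$.

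\medskip
{\it Step 1. There is $j\ge2$ such that, for every bounded $c$ and every solution of \eqref{osc},}
\begin{equation}\label{maxosc}
\sup_{J\times\R^n}|u|e^{-2w/\sigma}\le2\sup_{J\times Z}|u| .
\end{equation}
The left side is finite, since $u$ is bounded on $J\times\R^n$. Suppose that \eqref{maxosc} fails for every $j$. As in Lemma~\ref{maxp}, normalize the left side to be $1$, and choose $(t_j,x_j)$ where $|u|e^{-2w/\sigma}>1/2$. Then $x_j\notin Z$.

Let $r_j=|x_j|\ge j(1+\|c\|_\infty)$, and put
\[
u_j(t,y)=u(r_j^2t,r_jy),\qquad \sigma_j(t)=r_j^{-2}\sigma(r_j^2t).
\]
Along a subsequence, $x_j/r_j\to y_0\notin F_K$. The function $u_j$ solves the equation of Lemma~\ref{carl} with $V=|y|^2$ and $\omega=r_j^4$. With $\mathcal I=\{0\}\times[0,\Theta^2]$, the left side of \eqref{small} tends to zero.

Define $f$ by \eqref{limit}. Then $0\le f\le2w$ and $f(y_0)=2w(y_0)$. Lemma~\ref{comp} gives a point $x$ and a polynomial $\psi$ with $x\cdot\nabla\psi(x)>0$. For $\kappa=0$, $\nu\ge0$ and $\Xi\ge0$, Lemma~\ref{elem}(a) shows that, at $x$,
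\[
R(\lambda(\nabla^2\psi))\le4\big(M[\nabla\psi]+\Xi\lambda(M)\big)-4\nu\,x\cdot\nabla\psi<0 .
\]
Lemma~\ref{carl} now gives the same contradiction as in Lemma~\ref{maxp}.

\medskip
{\it Step 2. Conclusion.}
Let $T=1+j$. Apply \eqref{lens}, with the upper sign, on each time interval of length $1/2$ in $(0,T)$. Then $|v|\le|u|$ at corresponding points. The hypotheses on $G$ give
\[
\|u(t)\|_{L^2(B_R)}\le C_R\|u\|_G\qquad\text{for every }R\text{ and }1/2\le t\le T .
\]
Next, $|u|$ is a subsolution of the heat equation with constant potential $\|c\|_\infty$. So $|u(t,x)|$ is bounded by a constant times the $L^2$ norm of $u$ on $(t-\frac12,t)\times B_1(x)$. For $x\in Z$ with $|x|$ large, we have $B_1(x)\subset G$. Hence the right side of \eqref{maxosc} is at most $C\|u\|_G$.

At the midpoint of $J$, this yields $|u|\le Ce^{|x|^2/4}\|u\|_G$. Equation \eqref{osc} with a constant potential has positive solutions $k(t)e^{a(t)|x|^2}$, where $a'=4a^2-1$. Starting from $a=1/4$, the function $a$ stays bounded and is negative after one unit of time. Since $j\ge2$, the comparison principle gives $\|u(T)\|_{L^2}\le C\|u\|_G$.
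\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cones}}]
(i) For small $\eps'$ we have $E_{\eps'}\subset E^\eps$, so \eqref{gauss} follows from \eqref{suff2}. Lemma~\ref{osclem} then applies with $G=E^\eps$.

(ii) Fix $T$. The set of $c\in\mathcal S(\R^{1+n})$ for which \eqref{gauss} holds with $C=m$ is closed. We show that it has empty interior.

Let $c_0$ have compact support. Choose a unit vector $x_*$ and $\uw\in\mathcal P_E$ with $\uw(x_*)>mT+2$. Apply Lemma~\ref{real} with $\delta=1$ and $s_0=1/2$. With $R=\sqrt{2TN}$, set
\[
U(t,x)=U_N\Big(\frac12+\frac t{2T},\frac xR\Big),\qquad c'(t,x)=\frac1{2T}\,c_N\Big(\frac12+\frac t{2T},\frac xR\Big).
\]
Then $c'\to0$ in $\mathcal S(\R^{1+n})$, and $U$ vanishes for $x\in E$. Since $0\in\overline E$, we have $c_0U=0$ for large $N$.

The solution $u$ with potential $c_0+c'$ and $u(0)=U(0)$ stays within $N^Ce^N$ of $U$ in $L^2$. Thus $\|u\|_E\le N^Ce^N$, whereas
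\[
\|e^{-m|x|^2/2}u(T)\|_{L^2}\ge N^{-C}e^{N(\uw(x_*)-mT)}-N^Ce^N .
\]
So \eqref{gauss} with $C=m$ fails for large $N$. This proves the first assertion.

For \eqref{osc}, observability in one time implies observability in all later times. So it suffices to consider an integer time $k$ and an integer constant. Carry out the construction above with $T=(1-e^{-4k})/4$ and $\uw(x_*)>e^{4k}+2$. Transform $U$ and $c'$ by \eqref{lens}, with the lower sign, and cut off the new potential smoothly in time outside $[0,k]$.

The new potential still tends to zero in $\mathcal S(\R^{1+n})$. The new function still vanishes on $E$ and on the support of $c_0$, and its error is still at most $N^Ce^N$. At time $k$, its norm is at least $N^{-C}e^{N(\uw(x_*)-e^{4k})}$. We conclude as before.
\end{proof}

\subsection{The critical angle}

\begin{lemma}\label{crit}
Let $n\ge2$ and $E=\R^n\setminus\mathcal O_\theta$, and let $e_1$ be the first coordinate vector. If $\theta<\theta_*$, then $W_E\le C|x|^2$. If $\theta\ge\theta_*$, then $W_E(e_1)=+\infty$.
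\end{lemma}

\begin{proof}
{\it Step 1. Homogeneous functions.}
For a function $h$, put $\mathcal N[h]=\nabla^2h[\nabla h]+|\nabla h|^2\lambda(\nabla^2h)$. For $A>0$,
\begin{equation}\label{Ah}
\HH[Ah]=A^3\mathcal N[h]+A^2|\nabla h|^2+Ah\big(A\lambda(\nabla^2h)+\tfrac12\big).
\end{equation}
In the plane, let $h=r^2g(\vartheta)$ with $g>0$, $g(0)=1$ and $g'=-2mg$. In the polar frame,
\[
\nabla h=2rg\,(1,-m),\qquad \nabla^2h=2g\begin{pmatrix}1&-m\\-m&d\end{pmatrix},\qquad d=1+2m^2-m' .
\]
Let $\Lambda\ge1$ be the largest eigenvalue of the last matrix. Then
\begin{equation}\label{N}
\mathcal N[h]=8r^2g^3\big(1+2m^2+m^2d+(1+m^2)\Lambda\big).
\end{equation}
For $m>0$, the bracket is strictly increasing in $d$. We claim that it vanishes when $m'=\Psi(m)$.

Put $\Lambda_0=(1+m^2)/\sqrt{1+2m^2}>1$. If $m'=\Psi(m)$, then
\[
m^2d=-(1+2m^2)-(1+m^2)\Lambda_0 .
\]
It follows that
\[
(\Lambda_0-1)(\Lambda_0-d)=\frac{(\Lambda_0^2-1)(1+2m^2)}{m^2}=m^2 .
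\]
So $\Lambda=\Lambda_0$, and the claim follows.

\medskip
{\it Step 2. The case $\theta<\theta_*$.}
Choose $\eps>0$ with $\int_\eps^\infty(\Psi+\eps)^{-1}\dd m>\theta/2$. Then the solution of $m'=\Psi(m)+\eps$, $m(0)=\eps$, exists on $[0,\theta/2]$. By Step 1, $\mathcal N[h]\le-c_0r^2$ there, with $c_0>0$.

Let $(r,\vartheta)$ be polar coordinates in the $(x_1,x_2)$-plane. Define $h=r^2g(|\vartheta|)$ in the open wedge $\{r>0,\ |\vartheta|<\theta/2\}\subset\R^n$, and $h=0$ elsewhere. This wedge contains $\mathcal O_\theta$. The additional variables do not change $\lambda(\nabla^2h)$, which is positive.

By \eqref{Ah}, for large $A$ we have $\HH[Ah]<0$ in the wedge away from $\vartheta=0$. On $\vartheta=0$ the function $h$ has a concave corner, since $m(0)>0$, so it cannot be touched from below there. Thus $Ah$ is a Carleman weight for $E$, and $W_E\le Ah\le A|x|^2$.

\medskip
{\it Step 3. The case $\theta\ge\theta_*$.}
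Let $\eps>0$ and $\tilde\Psi(m)=\min\{\Psi(m)+\eps,\ k(1+m^2)\}$. For large $k$,
\[
\vartheta_1:=\int_0^\infty\frac{\dd m}{\tilde\Psi(m)}\le\int_0^\infty\frac{\dd m}{\Psi(m)+\eps}+\frac\pi{2k}<\frac{\theta_*}2 .
\]
Solve $m'=\tilde\Psi(m)$, $m(0)=0$, on $[0,\vartheta_1)$. Near $0$ we have $m=\tan k\vartheta$, so $g$ is smooth and even there. Also $g\le1$, and $g\to0$ at $\vartheta_1$ because $\int_0^\infty m\,\tilde\Psi(m)^{-1}\dd m=\infty$.

Now let $\vartheta$ be the angle between $x\in\R^n$ and $e_1$, and put $h=|x|^2g(\vartheta)$. This is a $C^2$ function in $\mathcal O_{2\vartheta_1}$. The largest eigenvalue of its Hessian is at least that of its restriction to a plane through the axis.

Lowering $d$ by $\eps$ lowers the bracket in \eqref{N} by at most $2\eps(1+m^2)$, and the bracket is positive when $m=0$. Therefore $\mathcal N[h]\ge-4\eps|\nabla h|^2$. By \eqref{Ah}, $\HH[h/(4\eps)]>0$.

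The ratio $W_E/h$ is homogeneous of degree zero. It tends to infinity at the boundary of $\mathcal O_{2\vartheta_1}$ on the unit sphere, since $W_E\ge d_E^2/4$. So it attains its minimum, and \eqref{ratio} gives $W_E\ge h/(4\eps)$. In particular, $W_E(e_1)\ge1/(4\eps)$ for every $\eps>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{circ}}]
If $\theta\ge\theta_*$, Lemma~\ref{crit} and Theorem~\ref{cones}(ii) give the last assertion. In particular, (ii) and (iii) fail.

Let $\theta<\theta'<\theta_*$ and $E'=\R^n\setminus\mathcal O_{\theta'}$. For small $\eps$ we have $(E')^\eps\subset E\cup B_1$. By Lemma~\ref{crit} and Theorem~\ref{cones}(i), inequality \eqref{gauss} holds from $E\cup B_1$, uniformly over bounded sets of potentials. Since $(E\cup B_1)-2e_1\subset E$, a translation shows that it holds from $E$, with a larger constant. This proves (ii). Lemma~\ref{osclem}, applied to the cone $E'$ with $G=E$, gives (iii).
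\end{proof}

\subsection{The cost for thick sets}

Take $b=0$, and let $\mathcal X$ correspond to the time interval $(0,1)$. Let $C_{obs}(T)$ be the best constant in \eqref{obs}, and put
\[
\mathfrak K(E,c)=\frac12\limsup_{T\to0}\,T\log C_{obs}(T).
\]

\begin{corollary}\label{cost}
For every nonempty measurable $E$ and generic $c\in\mathcal X$, we have $\mathfrak K(E,c)\ge\sup W_E$. For $n\ge2$ and generic $c\in\mathcal X$, this gives the following.
\begin{description}
\item[(a)] If $E=\mathbb Z^n+B_r$ with $r\le1/16$, then $\mathfrak K(E,c)\ge a_0\log^2r$, where $a_0>0$ is an absolute constant.
\item[(b)] If $E=\{|x_1|>1\}$, then $\mathfrak K(E,c)>0.72$, whereas $\mathfrak K(E,0)\le0.7$.
\end{description}
\end{corollary}

The set in (a) is thick with $\gamma=|B_r|$. For the free equation on the sphere, a lower bound of the same order was obtained in \cite{LL}.

\begin{proof}
Every positive constant larger than $\mathfrak K(E,c)$ is admissible. So the first assertion follows from Theorem~\ref{main}(i).

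(a) Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[2/5,\infty)$. Fix $a>0$ such that $\rho^2+a^2\chi(\rho)^2$ is nondecreasing. With $\rho=\operatorname{dist}(x,\mathbb Z^n)$, put
\[
v=a\int_{2r}^\rho\chi(s)\,\frac{\dd s}s\qquad\text{for }\rho>2r .
\]
In \eqref{vform}, take $\xi$ orthogonal to the radial direction. Then
\[
\nabla^2v[p]+\nabla^2v[\xi]=v'^2v''+\frac{(1+v'^2)v'}\rho=\frac{v'}{2\rho^2}\big(\rho^2+a^2\chi^2\big)'\ge0 .
\]
Hence $\HH[v^2/4]>0$. By periodicity, $W_E/v^2$ attains its minimum on $\{\rho>2r\}$. Now \eqref{ratio} gives $W_E\ge v^2/4$, and $\sup v\ge a\log(1/(8r))\ge\frac a4\log(1/r)$.

(b) Let $k>\pi/2$ and $a=9/(5k^2)$. For $|kx_1|<\pi/2$, put $z=\cos kx_1$ and $\psi=az$. Since $n\ge2$, we have $\lambda(M)\ge1/2$, and so
\[
\HH[\psi]\ge a\Big(\tfrac95(1-z^2)\big(1-\tfrac95z\big)+\tfrac z2\Big).
\]
This is clearly positive for $0<z\le5/9$. For $z>5/9$ it is positive because
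\[
\tfrac95(1-z)\big(\tfrac95z-1\big)\le\tfrac4{25}\qquad\text{and}\qquad\tfrac4{25}(1+z)<\tfrac z2 .
\]
The function $W_E$ depends only on $x_1$, so $W_E/\psi$ attains its minimum. By \eqref{ratio}, and letting $k\to\pi/2$, we get $W_E(0)\ge36/(5\pi^2)>0.72$.

For $c=0$, a Fourier transform in $(x_2,\dots,x_n)$ reduces the upper bound to the case $n=1$. We use the following result of Dard\'e and Ervedoza \cite{DE}, in its dual form. For every $K>K_0\approx0.6966$ and $T\le1$, the heat equation on $(-\ell,\ell)$ can be driven to zero in time $T$ by Dirichlet controls at both ends, with $L^2$ norm at most $Ce^{K\ell^2/T}$ times that of the initial state.

Take $\ell>1$ and $K>K_0$ with $K\ell^2<0.7$. Given $y_0\in L^2(\R)$, let $y_1$ be such a controlled solution with initial state $y_0|_{(-\ell,\ell)}$. Let $\chi\in C_c^\infty(-\ell,\ell)$ equal $1$ on $[-1,1]$. Then
\[
y=\chi y_1+(1-\chi)(1-t/T)e^{t\Delta}y_0
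\]
goes from $y_0$ to $0$, and $(\partial_t-\Delta)y$ is supported in $|x|\ge1$. By local energy estimates, the $L^2$ norm of $(\partial_t-\Delta)y$ is at most $Ce^{0.7/T}\|y_0\|_{L^2}$. Duality gives $\mathfrak K(E,0)\le0.7$.
\end{proof}

\end{document}
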